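\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Smooth Limits of Control-Affine Systems of Fixed Order: A Nonlinear Version of Hazewinkel's Degeneration Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model of fixed order is fitted to data, its parameters can diverge while its input-output map converges. Hazewinkel determined the possible limits of linear systems. This paper determines the smooth limits of control-affine systems, locally and off a nowhere dense set, with no growth condition on their generating series. Convergence is uniform on compact sets of smooth inputs. For $n\geq2$, a smooth causal operator is a limit of systems with $n$ states near a regular point if and only if it is generated there by a \emph{generalized} state space model with at most $n$ states and an output map of rank at most $n$. In such a model the input and any finite number of its derivatives may enter nonlinearly. On a whole finite time interval, every smooth generalized model with $n\geq1$ states is a limit of polynomial control-affine systems with $n+1$ states. Here the outputs converge in $L_q$ for $q<\infty$, and uniformly if the output map does not involve the input. For uniform convergence, neither the restriction $n\geq2$ nor the extra state can be removed.
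\end{abstract}

\tableofcontents

\section{Introduction}

An identification or learning algorithm usually searches a class of state space models of one fixed order. Its parameter estimates need not stay bounded, even when the input-output maps of the estimated models converge. The limit may then fail to be a model of the assumed type. What such an algorithm can learn is therefore described by the \emph{closure} of the model class.

Hazewinkel \cite{Haz} computed this closure for linear systems driven by smooth inputs. The limits of systems of order $n$ are the operators $V_\Sigma+L(d/dt)$, where $V_\Sigma$ is the input-output map of a linear system $\Sigma$, $L$ is a polynomial matrix, and
\begin{equation}\label{eq:haz}
\dim\Sigma+\deg L\leq n .
\end{equation}
Thus differentiators appear in the limit, and each derivative costs a state. For nonlinear systems, Wang \cite{Wang} and Dahmen, Gray and Schmeding \cite{DGS} gave conditions under which a Chen-Fliess series depends continuously on its generating series. These uniform growth conditions exclude degeneration, and no description of what happens without them seems to be available. The classical approximation theorems \cite{Sus} let the order grow with the accuracy. A separate line of work concerns the generalized state space models of Fliess \cite{Fl90}, which contain derivatives of the input. These derivatives can be removed only under restrictive integrability conditions \cite{FW,DR}, and deciding whether an input-output equation has a classical realization remains an active problem \cite{PP}. The usual way around the obstruction is to store or filter the input in additional states, as in \cite[Appendix C]{Kid}. With $m$ inputs and $k$ derivatives, filtering adds $m(k+1)$ states.

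The purpose of this paper is to show that the two subjects meet: generalized models are what control-affine systems degenerate to, and the order is preserved. Let $n\geq2$, and consider a smooth causal operator near a \emph{regular} pair of time and input. Such pairs form an open dense set. The operator is a local limit of control-affine systems of order $n$ exactly when it is locally generated by a generalized model of order at most $n$ whose output map has rank at most $n$ (Theorem~\ref{th:main}). The sum in \eqref{eq:haz} is replaced by a maximum, and the number of input derivatives drops out altogether. For a single output, the smooth limits are, locally and generically, the operators that satisfy an equation
\begin{equation}\label{eq:io}
y^{(\nu)}=\varphi\bigl(y,\dots,y^{(\nu-1)},u,\dots,u^{(k)}\bigr),\qquad \nu\leq n,
\end{equation}
with $\varphi$ and $k$ arbitrary. On a whole interval $[0,T]$, one extra state suffices for every smooth generalized model of order $n\geq1$, whatever $m$ and $k$ are (Theorem~\ref{th:global}). The outputs then converge in $L_q$, $q<\infty$, and uniformly in the absence of feedthrough. For uniform convergence the extra state is sometimes necessary.

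The main difficulty is that no state is free to store the input. The construction uses one state as a clock and writes the input into the fine digits of another. From there it is read back to set the speed of the clock. Several ingredients are borrowed. Generating powers of a parameter by Lie brackets is the basic device of ensemble control \cite{LK,ABS}, and here the input plays the role of the parameter. The shifted grids in Lemma~\ref{le:code} come from the Kolmogorov--Ostrand superposition theorem \cite{Ost}. The use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \cite{DHM}, and choosing output derivatives as states is standard in realization theory \cite{Fl90,CMP}.

Section~\ref{sec:cf} fixes the notation and the two classes of models. Section~\ref{sec:lim} introduces the notion of limit and the ranks that govern it. The theorems are proved in Section~\ref{sec:main}, together with examples showing their sharpness. Conclusions are drawn in Section~\ref{sec:con}.

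\section{Chen-Fliess Series and State Space Models}\label{sec:cf}

Throughout, $|\cdot|$ is the maximum norm on vectors. Let $X^\ast$ be the set of words in the letters $x_0,\dots,x_m$, and let $|\eta|$ be the length of a word $\eta$. A series $c\colon X^\ast\to\R^\ell$ defines the Chen-Fliess series
\[
F_c[u](t)=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u](t),\qquad
E_\emptyset=1,\quad E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau ,
\]
where $u_0=1$ \cite{Fl81}. It converges for small times and inputs if, for some $M>0$,
\[
\|c\|_M:=\sup_\eta\frac{|(c,\eta)|}{M^{|\eta|}|\eta|!}<\infty .
\]

An \emph{affine model of order $n$} is a system
\begin{equation}\label{eq:aff}
\dot z=g_0(z)+\sum_{i=1}^mg_i(z)u_i,\qquad y=\hat h(z),
\end{equation}
with $g_i$ locally Lipschitz and $\hat h$ continuous on an open subset of $\R^n$. Constant states can always be appended to raise the order. The model is \emph{polynomial} if all the $g_i$ and $\hat h$ are. An analytic model with initial state $z_0$ has the locally convergent generating series
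\[
(c,x_{i_k}\cdots x_{i_1})=L_{g_{i_1}}\cdots L_{g_{i_k}}\hat h(z_0),
\]
and its output is $F_c[u]$ for small times. The symbol $F_c[u]$ will denote this output for as long as the solution exists, whether or not the series still converges.

Write $J^ku=(u,\dot u,\dots,u^{(k)})$, which takes values in $\R^d$ with $d=m(k+1)$. A \emph{generalized model of order $n$} is a system
\begin{equation}\label{eq:gen}
\dot z=f(z,J^ku),\qquad y=h(z,J^ku),
\end{equation}
with $f$ and $h$ smooth on an open subset of $\R^n\times\R^d$. The value $n=0$ is allowed. The \emph{rank} of $h$ is that of its Jacobian with respect to all arguments. The model has \emph{no feedthrough} if $h$ depends only on $z$.

\section{Limits of Input-Output Operators}\label{sec:lim}

\subsection{Bounded and unbounded generating series}

A sequence $(c_j)_j$ that is bounded in one norm $\|\cdot\|_M$ has a subsequence converging in the Silva topology. The corresponding operators converge, for small times and inputs, to a locally convergent Chen-Fliess series \cite{DGS}. Unbounded sequences behave differently, even when the order is fixed.

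\begin{example}
Consider the models
\[
\dot z_1=1,\qquad \dot z_2=\sqrt{2j}\,u\cos(jz_1-z_2),\qquad y=z_2,\qquad z(0)=0,
\]
which are of a type used in extremum seeking \cite{SK}. Put $\theta=jt-y$, so that $(\dot\theta+\dot y)/j=1$. Multiplying by this factor twice gives
\[
\dot y=u^2+\sqrt{2/j}\;u\,\frac{d}{dt}\sin\theta+\frac{u^2}{2j}\,\frac{d}{dt}\sin2\theta+O(j^{-1/2}).
\]
Integration by parts shows that $y(t)\to\int_0^tu^2\,d\tau$, uniformly on $[0,T]$ and on $C^1$-bounded sets of inputs. The limit is not a Chen-Fliess series, since $\dot y(0)$ is not affine in $u(0)$.
\end{example}

\subsection{Smooth causal operators and their ranks}

As in the linear theory, the limits may differentiate the input. Inputs are therefore taken from the Fr\'echet space $\cU=C^\infty(\R,\R^m)$. A map on an open subset of a locally convex space is \emph{smooth} if its iterated directional derivatives exist and are jointly continuous in the base point and the directions \cite{Sch}.

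Let $\cV\subseteq\cU$ be open and $\cD=(0,T)\times\cV$. A function $\phi(t,u)$ is \emph{causal} if $\phi(t,u)=\phi(t,v)$ whenever $u=v$ on $(-\infty,t]$. A \emph{smooth causal operator} $F$ is given by a smooth causal function $y(t,u)=F[u](t)$ from $\cD$ to $\R^\ell$. Its \emph{output derivatives} $y_i^{(\nu)}=\partial_t^\nu y_i$, $\nu\geq0$, are again smooth and causal. Dots also denote time derivatives with $u$ fixed.

It is convenient to view the input from the present time. The map $(t,u)\mapsto(t,w)$, $w=u(t+\cdot)$, is a diffeomorphism of $\R\times\cU$, and differentials will be computed in the coordinates $(t,w)$. In them $J^ku(t)=J^kw(0)$ is linear. The subspace
\[
\cN=\{(\tau,v)\in\R\times\cU: v=0\text{ on }[0,\infty)\}
\]
consists of the variations that change the elapsed time and the past input but leave the future input alone. For $P\in\cD$ define
\[
r(P)=\dim\operatorname{span}\bigl\{dy_i^{(\nu)}(P)|_\cN: 1\leq i\leq\ell,\ \nu\geq0\bigr\},
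\]
\[
p(P)=\rank dy(P),\qquad p_0(P)=\rank dy(P)|_\cN .
\]
The number $r\leq\infty$ counts the independent quantities which the output remembers from the past. The number $p\leq\ell$ counts the independent outputs.

A point of $\cD$ is \emph{regular} if it has a neighborhood on which
\begin{itemize}
\item $p$ and $p_0$ are constant,
\item $\dot y$ vanishes either everywhere or nowhere, and
\item $r$ is either constant or unbounded on every nonempty open subset.
\end{itemize}
The three ranks are lower semicontinuous. A bounded, lower semicontinuous, integer valued function on an open set is constant near any point where it is maximal. Hence the regular points form an open dense subset of $\cD$.

\subsection{Approximation with $n$ states}

Let $I\times\cW\subseteq\cD$ be open, with $I$ an interval. The operator $F$ is \emph{approximable with $n$ states} on $I\times\cW$ if the following holds. For every compact interval $I'\subset I$, compact set $K\subset\cW$ and $\varepsilon>0$, there are an affine model of order $n$ and a continuous map $\hat z\colon I'\times K\to\R^n$ such that each $\hat z(\cdot,u)$ is a solution for the input $u$, and
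\[
|\hat h(\hat z(t,u))-F[u](t)|\leq\varepsilon\quad\text{on }I'\times K .
\]
The state at the start of $I'$ may depend on the input, as it does for a model that has been running since time zero. In particular, if models of order $n$ satisfy $F_{c_j}\to F$ uniformly on compact subsets of $\cD$, then $F$ is approximable with $n$ states near every point. This mode of convergence says that $F_{c_j}[u_j](t_j)\to F[u](t)$ whenever $(t_j,u_j)\to(t,u)$. It is the analogue for smooth inputs of the joint continuity in \cite{DGS}.

Finally, $F$ is \emph{generated} by the model \eqref{eq:gen} on $I\times\cW$ if \eqref{eq:gen} holds there with $y=F[u]$ for some smooth causal function $z(t,u)$.

\section{Main Degeneration Theorems}\label{sec:main}

The closure is determined in three stages. Generalized models are first shown to be limits of affine models. Next, the ranks $r$ and $p$ of a limit are bounded by the order. The two results are then combined into a classification.

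\begin{thm}[models with an increasing coordinate]\label{th:clock}
Let $n\geq2$, let $f$ and $h$ be smooth on $\R^n\times\R^d$, and let $T,R,\mu,\varepsilon>0$ and $1\leq q<\infty$. There is a polynomial affine model of order $n$ with the following property. Suppose that an input $u$ and a solution $z$ of \eqref{eq:gen} satisfy
\[
|J^{k+1}u|\leq R,\qquad |z|\leq R,\qquad \dot z_1\geq\mu\qquad\text{on }[0,T].
\]
Then the solution $\hat z$ of the affine model with input $u$ and $\hat z(0)=z(0)$ exists on $[0,T]$, and
\[
\|\hat z-z\|_{L_\infty[0,T]}\leq\varepsilon,\qquad
\|\hat h(\hat z)-h(z,J^ku)\|_{L_q[0,T]}\leq\varepsilon .
\]
If there is no feedthrough, then $q=\infty$ is also allowed.
\end{thm}

The proof rests on two lemmas. Put $Q=[-R,R]^d$, and let $e^W$ be the time-one map of a vector field $W$. A \emph{family} is a vector field $W_a(\xi)$ on $\R^{n-1}$ that is smooth in $(\xi,a)\in\R^{n-1}\times\R^d$ and vanishes for $\xi$ outside a fixed compact set. Write $\|W\|=\sup\{|W_a(\xi)|:\xi\in\R^{n-1},\ a\in Q\}$. The first lemma says that a short burst of time-varying affine dynamics can imitate the flow of any family, with $a$ equal to the current value of $J^ku$.

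\begin{lem}\label{le:pulse}
Let $W$ be a family and $\gamma,\delta>0$. There are smooth maps $V_0,\dots,V_m\colon\R\times\R^{n-1}\to\R^{n-1}$ with compact support in $(0,\delta)\times\R^{n-1}$ such that, whenever $|J^{k+1}u|\leq R$ on $[0,\delta]$, every solution of
\[
\dot\xi=V_0(t,\xi)+\sum_{i=1}^mV_i(t,\xi)u_i(t)
\]
satisfies, with $a=J^ku(0)$,
\[
|\xi(\delta)-e^{W_a}(\xi(0))|\leq\gamma,\qquad
|\xi(t)-\xi(0)|\leq\|W\|+\gamma\quad(0\leq t\leq\delta).
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Fix an open ball $B\subset\R^{n-1}$ and put $a_0=1$. An \emph{elementary map} of $B$ is a map $(\xi,a)\mapsto e^{a_\iota Y}(\xi)$, where $0\leq\iota\leq d$ and $Y$ is a smooth vector field, independent of $a$, with compact support in $B$. Let $\mathcal G$ be the closure, under uniform convergence on $\R^{n-1}\times Q$, of the finite compositions of elementary maps. Compositions are taken with $a$ fixed. Members of $\mathcal G$ are uniformly continuous, so $\mathcal G$ is closed under composition.

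Let $\mathfrak g$ be the set of families $A$ supported in $B$ such that $e^{\tau A}\in\mathcal G$ for all real $\tau$. The Trotter product formula and its commutator version converge uniformly. Indeed, with $L$ steps their one-step errors are $O(L^{-2})$ and $O(L^{-3/2})$, uniformly for $a\in Q$. Hence $\mathfrak g$ is a Lie algebra, and it contains every $a_\iota Y$. Given $\phi\in C_c^\infty(B)$, take $\chi\in C_c^\infty(B)$ equal to $1$ near the support of $\phi$. For any monomial $a^\alpha$,
\[
2a_\iota a^\alpha\phi\,\partial_i
=[a_\iota\chi\,\partial_i,\ a^\alpha\xi_i\phi\,\partial_i]-[a_\iota\xi_i\chi\,\partial_i,\ a^\alpha\phi\,\partial_i].
\]
By induction on the degree, $\mathfrak g$ contains all families supported in $B$ that are polynomial in $a$. An arbitrary family supported in $B$ is the uniform limit of its Bernstein polynomials in $a$, and the flows converge uniformly by Gronwall's inequality. So $\mathfrak g$ contains every family supported in $B$.

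\emph{Step 2.} Choose smooth functions $\rho_1,\dots,\rho_b\geq0$ whose sum is at most $1$ and equals $1$ on the support of $W$. Arrange that each is supported in a ball of diameter less than $\gamma/3$. Then
\[
\bigl(e^{\rho_bW/L}\circ\cdots\circ e^{\rho_1W/L}\bigr)^L\longrightarrow e^W
\]
uniformly. One pass through the $b$ factors, or part of one, moves a point by at most $\|W\|/L+O(L^{-2})$. Fix $L$ so that the full product is within $\gamma/3$ of $e^W$ and every partial product moves points by at most $\|W\|+\gamma/3$. By Step~1, each factor can be replaced by a composition of elementary maps of its ball, so accurately that all these partial products change by less than $\gamma/6$.

\emph{Step 3.} Assign to the elementary maps, in order, disjoint subintervals of $(0,\delta')$, where $\delta'\leq\delta$. Consider $e^{a_\iota Y}$, where the coordinate $a_\iota$ stands for $u_i^{(\nu)}$. Take $\varrho\geq0$ smooth, supported in the assigned subinterval, with integral $1$. On that subinterval put $V_i=(-1)^\nu\varrho^{(\nu)}(t)Y(\xi)$, and let the other $V$'s vanish. For $\iota=0$ put $V_0=\varrho(t)Y(\xi)$. The solution moves along an orbit of $Y$, and integration by parts shows that the transition map is $e^{\tau Y}$ with
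\[
\tau=\int\varrho\,u_i^{(\nu)}\,dt,\qquad |\tau-u_i^{(\nu)}(0)|\leq R\delta' .
\]
For small $\delta'$, the partial products therefore change by less than another $\gamma/6$. While one factor is being executed, the solution either rests or stays in the ball of that factor. Both estimates follow.
\end{proof}

The second lemma encodes a point of $Q$ by a single angle. One continuous code cannot do this in general, but a majority of codes can.

\begin{lem}\label{le:code}
Let $\epsilon>0$ and $N\in\mathbb N$. There are smooth functions $\kappa_\nu\colon\R^d\to\R$ and smooth $1$-periodic maps $D_\nu\colon\R\to Q$, $\nu=1,\dots,N$, such that each $a\in Q$ satisfies
\[
|D_\nu(\kappa_\nu(a))-a|\leq\epsilon
\]
for all but at most $d$ values of $\nu$.
\end{lem}

\begin{proof}
Let $G_\nu\subset\R$ be the open $\epsilon/(3N)$-neighborhood of $\epsilon(\Z+\nu/N)$. These sets are pairwise disjoint. The set $Q_\nu$ of points of $Q$ with no coordinate in $G_\nu$ is a finite disjoint union of compact boxes of diameter less than $\epsilon$. Each $a\in Q$ lies in all but at most $d$ of the $Q_\nu$. Let $\kappa_\nu$ take distinct constant values in $(0,1)$ on the boxes of $Q_\nu$, and let $D_\nu$ send each such value to a point of the corresponding box.
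\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clock}]
After enlarging $R$, each input can be extended to a $C^{k+1}$ function with $|J^{k+1}u|\leq R$ on all of $\R$. Then $a(t)=J^ku(t)$ lies in $Q$ and is $R$-Lipschitz. Modify $f$ and $h$ outside the set $\{|z|\leq R,\ a\in Q,\ f_1\geq\mu\}$, and decrease $\mu$, so that $\mu\leq f_1\leq1/\mu$ everywhere, $f_1$ is constant outside a compact set, and $f_2,\dots,f_n,h$ have compact support. Below, $C$ and the constants in $O(\cdot)$ depend only on these data and on $T$. Write the state of the affine model as $\hat z=(s,\xi)\in\R\times\R^{n-1}$.

\emph{Choice of constants.} Let $0<\epsilon<1$, and make the following choices in order.
\begin{enumerate}
\item Take $N\geq1/\epsilon$, and take $\kappa_\nu,D_\nu$ from Lemma~\ref{le:code}.
\item Take $\beta\in(0,1/3)$ such that $|D_\nu(\theta)-D_\nu(\theta')|\leq\epsilon$ whenever $|\theta-\theta'|\leq2\beta$.
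\item Take $A>0$ so large that the time-one map $\psi$ of $\dot\theta=-A\sin\pi\theta$ sends every point at distance at least $\beta$ from the odd integers to within $\beta$ of an even integer.
\item Put $\psi_{\nu,a}(\theta)=\kappa_\nu(a)+\psi(\theta-\kappa_\nu(a))$. Take $\Delta\in(0,\epsilon)$ such that $|\psi_{\nu,a}-\psi_{\nu,a'}|\leq\beta/2$ on $\R$ whenever $a,a'\in Q$ and $|a-a'|\leq R\Delta/\mu$.
\item Put $\lambda=\Delta^2/(AN^2)$, $\gamma=\min\{\lambda\beta/2,\ \Delta^2/N^2\}$ and $\delta=\epsilon\Delta/(6N^2)$.
\end{enumerate}

\emph{The model.} Divide the $s$-axis into \emph{cycles} $[l\Delta,(l+1)\Delta]$, $l\in\Z$. Divide each cycle into $N$ equal \emph{blocks}, numbered by $\nu$, and each block into $N$ equal \emph{slots}. Define two kinds of families,
\[
W^l_a(\xi)=\Delta\,\frac{(f_2,\dots,f_n)(l\Delta,\xi,a)}{f_1(l\Delta,\xi,a)},\qquad
Y^\nu_a(\xi)=-\lambda A\,\chi(\xi)\sin\Bigl(\pi\bigl(\xi_1/\lambda-\kappa_\nu(a)\bigr)\Bigr)\,\partial_1 ,
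\]
where $0\leq\chi\leq1$ has compact support and equals $1$ for $|\xi|\leq R+2$. For $|\xi|\leq R+1$, the map $e^{Y^\nu_a}$ acts on $\xi_1/\lambda$ as $\psi_{\nu,a}$.

Apply Lemma~\ref{le:pulse} with the chosen $\gamma$ and $\delta$, using $s$ as the time variable. Place the burst for $W^l$ in the initial interval of length $\delta$ of cycle $l$. Place the burst for $Y^\nu$ in the second interval of length $\delta$ of every slot of every block numbered $\nu$. Let $V_i(s,\xi)$ be the resulting maps, which vanish outside these intervals.

Choose a smooth function $\omega(s)\in[0,1]$ that vanishes on $[s_0-\delta,s_0+3\delta]$ for every slot endpoint $s_0$, and equals $1$ outside the intervals $[s_0-2\delta,s_0+4\delta]$. Thus $\omega=1$ on a fraction $1-\epsilon$ of each slot. For $s$ in a block numbered $\nu$, put $\hat a(\hat z)=D_\nu(\xi_1/\lambda)$. The model is
\begin{equation}\label{eq:model}
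\begin{aligned}
\dot s&=\sigma(\hat z):=\omega(s)f_1(\hat z,\hat a(\hat z))+1-\omega(s),\\
\dot\xi&=V_0(s,\xi)+\sum_{i=1}^mV_i(s,\xi)u_i,\\
\hat h(\hat z)&=\omega(s)\,h(\hat z,\hat a(\hat z)).
\end{aligned}
\end{equation}
It is smooth, because $\omega$ vanishes near the ends of the blocks. Its vector fields are bounded, so solutions exist for all times. Moreover $\mu\leq\sigma\leq1/\mu$, and $\sigma=1$ during the bursts, so Lemma~\ref{le:pulse} applies to each of them.

\emph{One cycle.} Suppose that cycle $l$ is traversed during $[t',t'']$, and put $\bar z=\hat z(t')$ and $\bar a=a(t')$. Then $t''-t'\leq\Delta/\mu$. The bursts for the $Y^\nu$ move $\xi$ by at most $N^2(\lambda A+\gamma)\leq2\Delta^2$ in total. Together with the burst for $W^l$, this gives
\begin{gather}
|\hat z(t)-\bar z|+|a(t)-\bar a|\leq C\Delta\qquad(t'\leq t\leq t''),\label{eq:small}\\
\hat z(t'')-\hat z(t')=\Delta\,\frac{f(\bar z,\bar a)}{f_1(\bar z,\bar a)}+O(\Delta^2).\label{eq:step}
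\end{gather}
It remains to find the duration of the cycle. Assume that $|\hat z|\leq R+1$ on $[t',t'']$, and consider block $\nu$. In its $b$th slot, $\xi$ is constant once the bursts are over. Let $\theta_b$ be the value of $\xi_1/\lambda-\kappa_\nu(\bar a)$ at that stage. By the choice of $\Delta$ and $\gamma$,
\[
|\theta_{b+1}-\psi(\theta_b)|\leq\beta\qquad(1\leq b<N).
\]
If $\theta_b$ is at distance at least $\beta$ from the odd integers, then $\theta_{b+1}$ is within $2\beta$ of an even integer. Since $3\beta<1$, the same then holds for all later terms. All terms before the first such $\theta_b$ are within $\beta$ of an odd integer. So, for every initial state, \emph{all but at most one of $\theta_1,\dots,\theta_N$ lie within $2\beta$ of $\Z$}. Orbits that linger near the repelling points do no harm, because $D_\nu$ has period $1$ and reads them correctly as well.

Discard the at most $d$ blocks that are exceptional for $\bar a$ in Lemma~\ref{le:code}, the one exceptional slot in each other block, and the set where $\omega\neq1$. The discarded values of $s$ have measure at most $(d/N+1/N+\epsilon)\Delta\leq C\epsilon\Delta$. On the rest of the cycle, $\omega=1$ and $|\hat a-\bar a|\leq2\epsilon$. With \eqref{eq:small}, it follows that
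\begin{gather}
t''-t'=\int_{l\Delta}^{(l+1)\Delta}\frac{ds}{\sigma}=\frac{\Delta}{f_1(\bar z,\bar a)}+O(\epsilon\Delta),\label{eq:dur}\\
\int_{t'}^{t''}|\hat h(\hat z)-h(\hat z,a)|\,dt\leq C\epsilon\Delta .\label{eq:out}
\end{gather}
Equations \eqref{eq:small}, \eqref{eq:step} and \eqref{eq:dur} yield
\begin{equation}\label{eq:cons}
\hat z(t'')-\hat z(t')=\int_{t'}^{t''}f(\hat z,a)\,dt+O(\epsilon\Delta).
\end{equation}

\emph{All cycles.} Let $t^\ast\leq T$ be maximal such that $|\hat z|\leq R+1$ on $[0,t^\ast]$. An interval $[0,t]$ with $t\leq t^\ast$ contains at most $T/(\mu\Delta)$ complete cycles. By \eqref{eq:small}, the incomplete cycles at its two ends contribute $O(\Delta)$. Summing \eqref{eq:cons} gives
\[
\Bigl|\hat z(t)-z(0)-\int_0^tf(\hat z,a)\,d\tau\Bigr|\leq C\epsilon\qquad(0\leq t\leq t^\ast).
\]
Gronwall's inequality gives $|\hat z-z|\leq C\epsilon$ on $[0,t^\ast]$. Hence $t^\ast=T$ when $\epsilon$ is small. Summing \eqref{eq:out} now shows that $\hat h(\hat z)-h(z,a)$ has $L_1$-norm at most $C\epsilon$. It is also bounded by $C$, so its $L_q$-norm is at most $C\epsilon^{1/q}$. If there is no feedthrough, use the original $h$ as the output map instead. The outputs are then uniformly close.

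Finally, fix $\epsilon$ small enough, and approximate the vector fields and the output map by polynomials, uniformly on $\{|\hat z|\leq R+2\}$. By Gronwall's inequality, with the Lipschitz constant of \eqref{eq:model}, the resulting changes in the states and outputs are as small as desired, uniformly over all the solutions considered.
\end{proof}

An increasing coordinate can always be supplied by adding a clock.

\begin{thm}[one extra state suffices]\label{th:global}
Consider a generalized model of order $n\geq1$ with $f$ and $h$ smooth on $\R^n\times\R^d$, and fix an initial state $z_0$. Suppose that its solution exists on $[0,T]$ for all $u$ in an open set $\cV\subseteq\cU$, and let $F$ be its input-output map. There are polynomial affine models of order $n+1$, with generating series $c_j$, such that
\[
\lim_{j\to\infty}\ \sup_{u\in K}\|F_{c_j}[u]-F[u]\|_{L_q[0,T]}=0
\]
for every compact $K\subset\cV$ and every $q<\infty$. If there is no feedthrough, the models can be chosen so that this holds for $q=\infty$.
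\end{thm}

\begin{proof}
Adjoin a first coordinate $s$ with $\dot s=1$ and $s(0)=0$. Apply Theorem~\ref{th:clock} with $\mu=1$, $R=j$, $\varepsilon=1/j$, and $q=j$ or $q=\infty$. For $u$ in a compact set, both $J^{k+1}u$ and the solutions are bounded on $[0,T]$. The hypotheses therefore hold on $K$ for all large $j$.
\end{proof}

\begin{example}\label{ex:udot}
The operator defined by $\dot y=\dot u^2$, $y(0)=0$, has no smooth realization $\dot z=f(z,u)$, $y=h(z,u)$ of any order, since such a realization makes $\dot y(0)$ affine in $\dot u(0)$. By Theorem~\ref{th:global}, it is nevertheless a limit of \emph{planar} polynomial affine models, uniformly on $[0,T]$ and on compact sets of inputs. The same is true for $\dot y=\varphi(y,J^ku)$, for any $m$, $k$ and smooth $\varphi$, on any open set of inputs for which the solution exists.

Suppose in addition that $y(0)=0$. The output polynomial of the $j$th model can then be chosen divisible by the $2j$th power of the Euclidean distance to the initial state. Indeed, on a compact ball such polynomials are dense among the continuous functions vanishing at that state. With this choice $(c_j,\eta)=0$ for $|\eta|<2j$. So $c_j\to0$ in the ultrametric topology while $F_{c_j}\to F$. Even at order two, the formal limit of the generating series says nothing about the limit of the operators.
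\end{example}

The next theorem identifies what does survive in the limit. It needs no regularity of the point and no bound on the approximating models.

\begin{thm}[persistence of rank]\label{th:rank}
If a smooth causal operator is approximable with $n$ states on $I\times\cW$, then $r\leq n$ and $p\leq n$ on $I\times\cW$.
\end{thm}

\begin{proof}
Suppose that $r(P)>n$. Then there are a subspace $E\subset\cN$ of dimension $n+1$ and a vector $\zeta$ of $n+1$ output derivatives such that $d\zeta(P)|_E$ is invertible. Let $S$ be a small sphere about $0$ in $E$. By the inverse function theorem, $\zeta(P+\alpha)\neq\zeta(P-\alpha)$ for $\alpha\in S$.

Let $(t_\alpha,u_\alpha)$ be the time and input of the point $P+\alpha$. For a small fixed $\delta>0$ put
\[
Y_\alpha(\tau)=F[u_\alpha](t_\alpha+\tau),\qquad 0\leq\tau\leq\delta .
\]
The entries of $\zeta(P+\alpha)$ are derivatives of $Y_\alpha$ at $0$, so $Y_\alpha\neq Y_{-\alpha}$. By compactness, there is an $\varepsilon>0$ with $\|Y_\alpha-Y_{-\alpha}\|_\infty>2\varepsilon$ for all $\alpha\in S$.

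Take an affine model of order $n$ that approximates $F$ within $\varepsilon$ for the inputs $u_\alpha$, on a compact interval containing all $[t_\alpha,t_\alpha+\delta]$. The map $\alpha\mapsto\hat z(t_\alpha,u_\alpha)$ sends the $n$-sphere $S$ continuously into $\R^n$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\alpha$. Since $E\subset\cN$, the future inputs $u_{\pm\alpha}(t_{\pm\alpha}+\cdot)$ agree on $[0,\delta]$. The model is time invariant and has unique solutions, so its two future outputs agree. Hence $\|Y_\alpha-Y_{-\alpha}\|_\infty\leq2\varepsilon$, a contradiction.

If $p(P)>n$, repeat the argument with $\zeta$ consisting of components of $y$, with $E\subset\R\times\cU$, and with $\delta=0$.
\end{proof}

The main result can now be stated.

\begin{thm}[classification of smooth limits]\label{th:main}
Let $F$ be a smooth causal operator, $P_\ast$ a regular point, and $n\geq2$. The following are equivalent, each being required on some neighborhood $I\times\cW$ of $P_\ast$.
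\begin{enumerate}
\item[(a)] $F$ is approximable with $n$ states.
\item[(b)] $\max\{r,p\}\leq n$.
\item[(c)] $F$ is generated by a generalized model of order at most $n$ whose output map has rank at most $n$.
\item[(d)] $F$ is the uniform limit, on all of $I\times\cW$, of the outputs of polynomial affine models of order $n$, whose states at the start of $I$ are smooth causal functions of the input.
\end{enumerate}
\end{thm}

One more lemma is required. It uses the following submersion theorem \cite{Glo}. A smooth map from an open subset of a locally convex space to a finite dimensional space, with surjective differential at a point, becomes a linear projection in a suitable smooth chart around that point.

\begin{lem}\label{le:factor}
Let $\phi,\zeta_1,\dots,\zeta_b$ be smooth causal functions on $\cD$, where $b\geq0$. Suppose that, at every point near $P_\ast$, the functionals $d\zeta_i|_\cN$ are independent and $d\phi|_\cN$ lies in their span. Then, for all large $k$, the map $\Theta=(\zeta,J^ku)$ is a submersion near $P_\ast$, and $\phi=\Phi\circ\Theta$ near $P_\ast$ for some smooth function $\Phi$.
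\end{lem}

\begin{proof}
The differentials are jointly continuous and linear in the direction. So there are a neighborhood of $P_\ast$ and constants $C,L,k$ such that, for $P$ in this neighborhood,
\[
|d\phi(P)(\tau,v)|+|d\zeta(P)(\tau,v)|\leq C\bigl(|\tau|+\|v\|_{C^k[-L,L]}\bigr).
\]
The bound persists when $k$ is increased. Fix $P$, and choose numbers $\alpha_i$ such that $\Lambda=d\phi(P)-\sum\alpha_i\,d\zeta_i(P)$ vanishes on $\cN$. By causality, $\Lambda(0,v)=0$ if $v=0$ on $(-\infty,0]$. Hence $\Lambda(\tau,v)=0$ whenever $v$ vanishes near $0$.

Now let $J^kv(0)=0$, and let $\chi$ be a cutoff function equal to $1$ near $0$. Then $(1-\chi(\cdot/\delta))v\to v$ in $C^k[-L,L]$ as $\delta\to0$, and so $\Lambda(\tau,v)=0$. This shows that $d\phi$ vanishes on the kernel of $d\Theta$.

The map $d\Theta$ is onto, because $d\zeta$ maps $\cN$ onto $\R^b$, while $v\mapsto J^kv(0)$ is onto and vanishes on $\cN$. In a convex chart in which $\Theta$ is a projection, $\phi$ is constant on the fibers. The claim follows.
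\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The implication (d)$\Rightarrow$(a) is clear, and (a)$\Rightarrow$(b) is Theorem~\ref{th:rank}. Under (c), every output derivative is a smooth function of $z$ and of finitely many derivatives of $u$ at time $t$. The latter are constant along $\cN$, so $r\leq n$. Also $p\leq\rank h\leq n$. Thus (c)$\Rightarrow$(b).

Assume (b). Since $P_\ast$ is regular, $r$, $p$ and $p_0$ are constant near it. Choose a vector $\zeta'$ of $p_0$ components of $y$ whose differentials at $P_\ast$ are independent on $\cN$. Extend it in two ways:
\begin{itemize}
\item by $r-p_0$ output derivatives $\zeta''$, so that the differentials of $\zeta=(\zeta',\zeta'')$ are independent on $\cN$;
\item by $p-p_0$ components $y''$ of $y$, so that $d(\zeta',y'')$ has rank $p$.
\end{itemize}
These properties persist near $P_\ast$. Apply Lemma~\ref{le:factor} to the entries of $\dot\zeta$ and $y$ with the functions $\zeta$, and to the entries of $y''$ with the functions $\zeta'$. For some $k$ this gives smooth maps $f,h,B$ with
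\[
\dot\zeta=f(\zeta,J^ku),\qquad y=h(\zeta,J^ku),\qquad y''=B(\zeta',J^ku)
\]
near $P_\ast$. Since $(\zeta,J^ku)$ is a submersion, $h$ has constant rank $p$ near the image of $P_\ast$. This proves (c).

By the constant rank theorem for $h$, there is also a smooth $H$ with $y=H(\zeta',y'')$ near $P_\ast$. After cutting off, assume that $f$, $B$ and $H$ are globally defined with compact support. Shrink the neighborhood to $[t_-,t_+]\times\cW$, so that all these identities hold on it and $\zeta$ and $J^{k+2}u$ are bounded. Pad $\zeta''$, $y''$ and $B$ with zeros to length $n-p_0$, which is possible by (b). Regard $H$ as a function on $\R^n$ that depends on the first $p$ coordinates.

If $\dot y$ vanishes identically, then $(\zeta',y'')$ is constant in time. The model $\dot z=0$, with a polynomial approximation of $H$ as output map, gives (d).

Otherwise $\dot y(P_\ast)\neq0$, and so the time derivative of $(\zeta',y'')$ is nonzero at $P_\ast$. After shrinking once more, one of its entries has constant sign and modulus at least $2\mu$ for some $\mu>0$. For $\lambda>0$ define
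\[
z=(z',z'')=(\zeta',\ y''+\lambda\zeta'')\in\R^n .
\]
This state displays the output and keeps the remaining memory on the small scale $\lambda$. Since
\[
\zeta''=\bigl(z''-B(z',J^ku)\bigr)/\lambda,
\]
the vector $\zeta$ is a globally defined smooth function of $(z,J^ku)$. Differentiating $z=(\zeta',B(\zeta',J^ku)+\lambda\zeta'')$ therefore gives an equation $\dot z=f^\lambda(z,J^{k+1}u)$ with $f^\lambda$ smooth everywhere. On $[t_-,t_+]\times\cW$ the function $z$ is bounded, and uniformly there
\[
y=H(z)+O(\lambda),\qquad \dot z=\frac{d}{dt}(\zeta',y'')+O(\lambda).
\]
For small $\lambda$, a permutation of the coordinates and a change of sign give $\dot z_1\geq\mu$. Apply Theorem~\ref{th:clock} on $[t_-,t_+]$ to $f^\lambda$ and $H$, with $k+1$ in place of $k$, $q=\infty$ and $\varepsilon=\lambda$. The resulting polynomial model, started at $z(t_-,u)$, has an output within $O(\lambda)$ of $y$ on the whole neighborhood. The neighborhood does not depend on $\lambda$, so letting $\lambda\to0$ proves (d).
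\end{proof}

\begin{cor}[single output]
Let $F$ be a smooth causal operator with $\ell=1$, and let $n\geq2$. Near each point of an open dense subset of $\cD$, the operator $F$ is approximable with $n$ states if and only if it satisfies an equation \eqref{eq:io} with $\varphi$ smooth and $\nu\leq n$.
\end{cor}

\begin{proof}
Let $r_\nu$ be the rank on $\cN$ of $dy,\dots,dy^{(\nu-1)}$, with $r_0=0$. Consider the regular points near which $r_1,\dots,r_{n+1}$ are constant. If $F$ is approximable, then $r_{n+1}\leq n$. So there is a least $\nu\leq n$ with $r_{\nu+1}=r_\nu$, and then $r_\nu=\nu$. Lemma~\ref{le:factor} gives \eqref{eq:io}. Conversely, \eqref{eq:io} is a generalized model of order $\nu$ with a scalar output, so Theorem~\ref{th:main} applies.
\end{proof}

\begin{example}
The differentiator $y=u^{(k)}$, with $m=1$, has $r=p_0=0$ and $p=1$. Near any point with $u^{(k+1)}(t)\neq0$ it is a uniform limit of affine models with two states, for every $k$. By \eqref{eq:haz}, linear approximations need at least $k$ states.
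\end{example}

The last two examples show that the dimension counts cannot be improved.

\begin{example}[Theorem~\ref{th:main} fails for $n=1$]
Let $m=1$ and $F[u](t)=\int_0^t(1+u^2)\,d\tau$. Every point is regular, with $r=p=1$. Suppose that $F$ is approximable with one state near $(t_\ast,0)$. Take $I'=[t_\ast-3\delta,t_\ast+3\delta]$ and the constant inputs $a\in[-\rho,\rho]$, where $\delta$ and $\rho$ are small and $\rho^2T\leq\delta/2$. Let $\varepsilon<\delta/2$, and take a scalar model with
\[
|\hat h(\hat z(t,a))-(1+a^2)t|\leq\varepsilon .
\]
The solution $\hat z(\cdot,0)$ is not constant, so it is strictly monotone, say increasing. Put $Z_\pm=\hat z(t_\ast\pm\delta,0)$. The inequalities
\[
\hat z(t_\ast-3\delta,a)<Z_-<Z_+<\hat z(t_\ast+3\delta,a)
\]
hold for $a=0$. Comparing values of $\hat h$ shows that none of them can become an equality, so they hold for all $|a|\leq\rho$. Each solution therefore crosses $[Z_-,Z_+]$, in the time
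\[
\tau(a)=\int_{Z_-}^{Z_+}\frac{dz}{g_0(z)+ag_1(z)} ,
\]
where the denominator is positive. This function of $a$ is convex. But $\tau(0)=2\delta$, while $(1+\rho^2)\tau(\pm\rho)\leq2\delta+4\varepsilon$. For small $\varepsilon$ this is a contradiction.
\end{example}

\begin{example}[the extra state is needed for uniform convergence]
Let $n\geq1$ and $m=n+1$, and consider the model of order $n$ without feedthrough
\[
\dot y=f(u):=(u_1-u_{n+1}^2,\ u_2,\dots,u_n),\qquad y(0)=0 .
\]
Fix any $T,\rho>0$. Suppose that, for a small $\varepsilon$, an affine model of order $n$ with initial state $z_0$ satisfies
\[
|\hat h(\hat z(t,a))-tf(a)|\leq\varepsilon
\]
for $t\in[0,T]$ and all constant inputs $|a|\leq\rho$. Put $G(a)=g_0(z_0)+\sum a_ig_i(z_0)$. Let $B$ be the $n$-cube $\{|b|\leq\rho/2,\ b_{n+1}=0\}$, on which $f(b)=(b_1,\dots,b_n)$.

For $b\in\partial B$, the solution does not return to $z_0$ at any time in $(0,T]$. Otherwise it would be periodic and would return at some time in $[T/2,T]$, which forces $T\rho/4\leq2\varepsilon$. Consider in succession the homotopies
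\[
\frac{\hat z(\tau T,b)-z_0}{\tau T},\qquad
\hat z(T,b)-\hat z(\tau T,0),\qquad
\hat z(T,b)-\hat z(T,-\tau b),\qquad 0\leq\tau\leq1 .
\]
The first starts at $G(b)$ and has no zero on $\partial B$, by what was just shown. The other two have none, as one sees by comparing values of $\hat h$. Up to a positive factor, they join $G|_{\partial B}$ to an odd map into $\R^n\setminus\{0\}$. By Borsuk's theorem such a map is not homotopic to a constant. Hence $G(b)=0$ for some $b\in B$.

Since $G\colon\R^{n+1}\to\R^n$ is affine, it vanishes on a whole line $b+\R e$ with $|e|=1$. For the inputs $b$ and $b\pm\rho e/2$ the state stays at $z_0$, so $|f|\leq2\varepsilon/T$ at these three points. The first difference of $f$ gives $e_1,\dots,e_n=O(\varepsilon)$, and the second difference gives $e_{n+1}^2=O(\varepsilon)$. This contradicts $|e|=1$. So $n+1$ cannot be replaced by $n$ in Theorem~\ref{th:global} when $q=\infty$.
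\end{example}

\section{Conclusions}\label{sec:con}

Near regular points, and for $n\geq2$, the smooth limits of control-affine systems of order $n$ were shown to be exactly the generalized state space models of order at most $n$ with output rank at most $n$. The amount of memory thus survives degeneration. Affinity in the input and the integrability conditions of realization theory do not. On a whole finite interval, one additional state approximates every smooth generalized model of positive order, and for uniform convergence this is optimal. The classification does not cover nonsmooth limits, nonregular points, or inputs that are merely in $L_p$. No bound on the degrees or coefficients of the approximating polynomials was obtained.

\end{document}
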